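# Alternates, Exactly: A Square-Root Law for Restoring the Quotas of Citizens' Assemblies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Organizers of citizens' assemblies retain *alternates* before learning which panelists will drop out. We ask how many are needed to restore every quota exactly. Let $\mu$ be the expected number of dropouts, $m$ the number of possibly overlapping groups with quotas, and $\rho_{\min}$ the smallest dropout probability. If the pool contains a demographic twin of each panelist, then for every panel, $\mu+\tilde O(\sqrt{\mu m}+m/\rho_{\min})$ randomly drawn alternates restore all group counts with high probability. Both extra terms are necessary up to logarithmic factors. Overlapping groups thus cost essentially no more than disjoint ones in the square-root term, although they create exponentially many types of people. We also give guarantees without twins. For maximum-entropy sortition from a sufficiently large and diverse pool, $(1+o(1))\mu$ alternates restore the quotas and reproduce the entire distribution of the original lottery, up to an arbitrarily small failure probability. The main tool is a coupling theorem: an independent sample almost always fits inside a slightly larger one that is independent of its group counts.

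## 1 Introduction

A citizens' assembly draws its authority from two properties of its membership. The panel mirrors the population, as enforced by quotas on gender, age, education and other features. It is also chosen by lot. Selection algorithms now provide both properties [Flanigan et al. 2021; de Azevedo and Gölz 2026], but last-minute dropouts can undo them. Organizers therefore pay alternates to stand by.

**State of the art: optimizing a given budget.** Assos, Baharav, Flanigan and Procaccia [2025] formalized alternate selection and showed how to compute a near-optimal alternate set of a prescribed size. Their guarantees are relative to the best set of that size, so they do not say what size is enough. In their experiments a modest budget did as well as the entire pool. Their method also gives up random selection. They identify a trade-off between randomness and robustness to dropout, and leave it open.

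> ***Research question:*** *How many alternates are needed to restore all quotas exactly, and how many more are needed if seats must still be allocated by lot?*

**Problem setup.** A panel of size $k$ satisfies quotas on $m$ groups. We choose alternates from a pool. Each panelist $i$ then drops out independently with probability $\rho_i$, and we fill the vacancies from the alternates. Filling them at all takes about $\mu=\sum_i\rho_i$ alternates, so the quantity of interest is the margin above $\mu$.

**Key challenge.** With one feature, the groups are disjoint. Each needs a few standard deviations of spare alternates, for a total margin of roughly $\sqrt{\mu m}$. With many features, this reasoning must be applied to every *combination* of values. If all panelists have different combinations, it asks for a backup for nearly everyone.

Doing better requires replacing the dropouts collectively, by different kinds of people with the same group totals. This is an $m$-dimensional subset-sum problem. Rounding a fractional solution leaves errors, and the panel's feature vectors may have arbitrary arithmetic structure.

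**Approach: entropy layers.** A set of people *masks* person $i$ if the group counts of a random subset of them reveal little about whether $i$ was added. An unmasked person raises the entropy of these counts, and $m$ counts have little entropy. We can therefore split the pool into small layers, each of which masks everyone in later layers. For a person masked by $j$ layers, conditioning on the exact counts typically changes the selection probability by a factor of only $1+\tilde O(j^{-1/2})$. Oversampling by this factor lets us draw the alternates before the counts are known.

**Contributions.** Throughout, $\tilde O$ hides factors polylogarithmic in the instance size and the inverse failure probability.

In **Section 3**, we define the lottery Layered-Alts and prove the coupling theorem. It makes no assumption on the feature vectors.

In **Section 4**, we show that $\mu+\tilde O(\sqrt{\mu m}+m/\rho_{\min})$ alternates suffice when panelists have twins, and that both extra terms are needed. For an arbitrary pool, one alternate set handles every dropout set that a blind draw from the pool would repair with probability at least $e^{-\kappa}$.

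In **Section 5**, we treat panels drawn by a maximum-entropy lottery, without twins. The alternates replace all dropouts outside a small exceptional set, while preserving the law of the lottery. Once that set is also retained, they do as well as any law-preserving rule that may use the whole pool. For large pools from diverse populations, the exceptional set is empty. There, keeping the lottery costs only a lower-order number of alternates.

**Related work.** Gambhir, Flanigan and Roth [2025] randomize the choice of a dropout-robust *initial* panel by rounding a fractional minimax solution. They use no alternates, and their quotas hold approximately. The discrepancy rounding of Flanigan et al. [2020] also incurs additive error. Maximum-entropy sortition is due to de Azevedo and Gölz [2026].

Random subset sums have been studied for specific or suitably regular distributions [Lueker 1998; Becchetti et al. 2022; Borst et al. 2022], whereas our vectors are arbitrary. Our layers are an entropic analogue of the forest decomposition of Nagamochi and Ibaraki [1992]. Their size bound parallels the counting argument of Eisenbrand and Shmonin [2006]. Lemma 3.3 combines the coupling of Mineka [1973] with a binomial likelihood-ratio estimate familiar from privacy amplification [Feldman et al. 2021]. Lemma B.1 is a form of the spread lemma [Alweiss et al. 2021; Frankston et al. 2021], proved by the resampling method of Mossel et al. [2022].

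## 2 Model

We use the model of Assos et al. The ***panel*** $K$ has $k$ members, and the ***pool*** $N$ is disjoint from it. There are $t$ ***features***, with $m$ ***feature-values*** in total. Each person has one value of each feature, recorded in a vector $w_i\in\{0,1\}^m$ with $t$ ones. The ***profile*** of a set $B$ is $b(B)=\sum_{i\in B}w_i$, and it determines $|B|$. The ***quotas*** bound each coordinate of the profile from above and below, and $K$ satisfies them. They are *tight* if the two bounds coincide.

**Dropouts.** The ***dropout set*** $D$ contains each $i\in K$ independently with probability $\rho_i>0$. Panelists who never drop out can be ignored.

**Evaluating an alternate set.** The set $A\subseteq N$ is chosen before $D$. A set $R\subseteq N$ ***restores*** $D$ if $|R|\le|D|$ and $(K\setminus D)\cup R$ satisfies the quotas. This depends on $R$ only through $b(R)$. The condition $b(R)=b(D)$ is sufficient, and for tight quotas it is necessary. The ***binary loss*** $L^{0/1}(A)$ is the probability that no subset of $A$ restores $D$.

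**Notation.** The random set $\mathrm{Bern}(p)$ contains each $i$ independently with probability $p_i$. We write $p(B)=\sum_{i\in B}p_i$ and $p^B=\prod_{i\in B}p_i$. Entropy $H$ is in nats, and $d_{TV}$ is total variation distance. By Bernstein's inequality, a sum $\Sigma$ of independent indicators with mean at most $\mu+\Delta$, where $\Delta\ge0$, satisfies
$$\Pr\big[\Sigma>\mu+\sqrt{2\mu\ell}+2\Delta+2\ell\big]\le e^{-\ell}.\tag{1}$$

## 3 Layered-Alts, a lottery drawn before its target

**Theorem 3.1 (Coupling theorem).** *Fix any feature vectors, any $p\in(0,1]^N$ and any $\zeta\in(0,1/2]$. Let $\mu=p(N)$, $h=m\ln(2t)$ and $\ell=\ln((\mu+2)/\zeta)$. There is $x\in[0,1]^N$ with*
$$x(N)\le\mu+O\Big(\sqrt{\mu h\ell}+\frac{h\ell}{p_{\min}}\Big),\tag{2}$$
*and a coupling of $X\sim\mathrm{Bern}(p)$ with $A\sim\mathrm{Bern}(x)$, such that $A$ is independent of $b(X)$ and $\Pr[X\not\subseteq A]\le\zeta$.*

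By (1), $|A|$ also obeys (2) except with probability $\zeta$.

### 3.1 Masking

For $i\notin B$, let $Y_B$ be the profile of $\mathrm{Bern}(p)$ restricted to $B$, and put $d(B,i)=d_{TV}(Y_B,Y_B+w_i)$. We say that $B$ ***masks*** $i$ if $d(B,i)\le1/2$. Enlarging $B$ adds independent summands, so it cannot increase $d(B,i)$.

**Lemma 3.2 (Unmasked people add entropy).** $H(Y_{B\cup\{i\}})-H(Y_B)\ge2p_i(1-p_i)\,d(B,i)^2$.

*Proof.* Let $Q_0,Q_1$ be the laws of $Y_B$ and $Y_B+w_i$, and let $Q=(1-p_i)Q_0+p_iQ_1$. The left side equals $p_i\,\mathrm{KL}(Q_1\|Q)+(1-p_i)\,\mathrm{KL}(Q_0\|Q)$. Moreover, $d_{TV}(Q_1,Q)=(1-p_i)d(B,i)$ and $d_{TV}(Q_0,Q)=p_i\,d(B,i)$. Apply Pinsker's inequality to both terms. ∎

**Lemma 3.3 (Masks compound).** *Let $\xi\sim\mathrm{Bernoulli}(p)$, finitely supported vectors $Y_1,\dots,Y_j$, and a random variable $\Xi$ be independent. Suppose $d_{TV}(Y_r,Y_r+w)\le1/2$ for all $r$. Let $P$ be the conditional probability that $\xi=1$, given any function of $(\xi w+\sum_rY_r,\ \Xi)$. If $0<\varepsilon\le1$ and $\varepsilon j\ge8$, then*
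$$\mathbb E\big(P-p-\varepsilon p(1-p)\big)_+\le p\,e^{-\varepsilon^2j/288}.$$

*Proof.* Let $q$ be the mass function of $Y_r$, and let $g(y)=\min\{q(y),q(y+w)\}$. Then $\sum_yg(y)\ge1/2$. Define a pair $(Y_r',\eta_r)$ by
$$\Pr[Y_r'=y,\eta_r=1]=g(y),\qquad \Pr[Y_r'=y,\eta_r=0]=q(y)-\tfrac12\big(g(y)+g(y-w)\big).$$
With an independent fair bit $c_r$, the vector $Y'_r+\eta_rc_rw$ has law $q$, so we may take it to be $Y_r$. Put $M_1=\sum_r\eta_rc_r$, $M_0=\sum_r\eta_r(1-c_r)$ and $M=M_0+M_1$.

Reveal $\Xi$, all pairs $(Y'_r,\eta_r)$, and $c=M_1+\xi$. These determine the information that defines $P$. By Jensen's inequality, it suffices to prove the bound for the resulting posterior $\hat P$.

Given the pairs, $M_1$ is $\mathrm{Binomial}(M,1/2)$. The likelihood ratio for $\xi=1$ is therefore
$$\Lambda=\binom M{c-1}\Big/\binom Mc=\frac{c}{M+1-c}.$$
If $\Lambda\le1+\varepsilon$, then $\hat P=p\Lambda/(1-p+p\Lambda)\le p+\varepsilon p(1-p)$. Hence the expectation in the lemma is at most
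$$\mathbb E\big[\hat P\,\mathbb I(\Lambda>1+\varepsilon)\big]=\Pr[\xi=1,\Lambda>1+\varepsilon]=p\,\Pr[M_1-(1+\varepsilon)M_0>-1].$$
The variable $M_1-(1+\varepsilon)M_0$ is a sum of $j$ independent terms in $[-2,1]$, each with mean at most $-\varepsilon/4$. The event requires a deviation of at least $\varepsilon j/8$, and Hoeffding's inequality gives the claim. ∎

**Lemma 3.4 (Sequential coupling).** *Let $X$ be a random subset of a finite ordered set, and let $Z$ be a discrete random variable. Put $P_i=\Pr[i\in X\mid Z,\ X\cap\{j:j<i\}]$, and let each $x_i\in[0,1]$ be a function of $Z$. There is a random set $A$ whose law given $Z$ is $\mathrm{Bern}(x)$, with $\Pr[X\not\subseteq A]\le\sum_i\mathbb E(P_i-x_i)_+$.*

*Proof.* Draw $Z$ and independent uniform variables $\tau_i\in[0,1]$. In order, put $i$ in $X$ if $\tau_i\le P_i$, and in $A$ if $\tau_i\le x_i$. Take a union bound. ∎

### 3.2 The algorithm and its analysis

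> **Layered-Alts**$(p,\zeta)$
>
> 1. Build layers $B_1,B_2,\dots$ until everyone is assigned. Each layer starts empty. While some unassigned person is not masked by the current layer, add that person to it.
> 2. Let $J=\lceil288\ell\rceil$, and set $x_i=1$ on $B_1\cup\dots\cup B_J$. For $j\ge J$ and $i\in B_{j+1}$, set $x_i=p_i+\varepsilon_jp_i(1-p_i)$, where $\varepsilon_j=\sqrt{288\ell/j}$.
> 3. Return $A\sim\mathrm{Bern}(x)$.

The empty set masks nobody, so every layer is nonempty.

*Proof of Theorem 3.1.* **Layers are small.** Let $v_i=p_i(1-p_i)$. We use only that $d(B,i)\ge1/3$ whenever $i$ is added to a layer $B$. Lemma 3.2 then gives $H(Y_B)\ge\frac29v(B)$.

An integer-valued variable with variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+1/12))$. The coordinate variances of $Y_B$ sum to $t\,v(B)$. By subadditivity of entropy and concavity of the logarithm,
$$\tfrac29v(B)\le\tfrac m2\ln\big(2+18t\,v(B)/m\big).$$
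It follows that $v(B)=O(m\ln(2t))=O(h)$.

**The margin is small.** The first $J$ layers contribute $\sum(1-p_i)=\sum v_i/p_i=O(h\ell/p_{\min})$ to $x(N)-\mu$. For the other layers, note that if $0\le a_j\le a$ and $\sum_ja_j\le M$, then splitting the sum at $j=M/a$ gives
$$\sum_{j\ge1}a_j/\sqrt j\le3\sqrt{Ma}.\tag{3}$$
Their contribution is therefore $\sum_j\varepsilon_jv(B_{j+1})=O(\sqrt{\mu h\ell})$.

**The coupling succeeds.** Order the people from the last layer to the first, and apply Lemma 3.4 with $Z=b(X)$. Since $x$ is constant, $A$ is independent of $Z$.

People with $x_i=1$ cause no failure. When $i\in B_{j+1}$ is reached, with $j\ge J$, no choice in $B_1,\dots,B_j$ has been revealed, and each of these layers masks $i$. Apply Lemma 3.3 with $Y_r=b(X\cap B_r)$, with $\xi=\mathbb I(i\in X)$, and with $\Xi$ recording all other choices. This gives $\mathbb E(P_i-x_i)_+\le p_ie^{-\ell}$. These terms sum to at most $\zeta$. ∎

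**Choosing the replacements.** Given $A$ and a target $z$ in the support of $b(X)$, draw $R$ from the law of $X$ given $A$ and $b(X)=z$. Then $b(R)=z$ always. Because $A$ is independent of $b(X)$, averaging over $A$ gives $R$ exactly the law of $X$ given $b(X)=z$. Write $\mathrm{fail}(z)=\Pr[R\not\subseteq A]$. Theorem 3.1 says that $\mathbb E\,\mathrm{fail}(b(X))\le\zeta$.

## 4 Exact restoration of a given panel

The pool ***contains twins*** if each panelist is matched to a distinct pool member with the same feature vector. This ensures that the whole pool can always restore the quotas.

**Theorem 4.1 (Square-root law).** *Suppose the pool contains twins. Let $\mu=\rho(K)$ and $\delta\in(0,1/2]$. For every panel and all quotas, there is an alternate set with $L^{0/1}(A)\le\delta$ and*
$$|A|\le\mu+O\left(\sqrt{\mu\,m\ln(2t)\ln\frac{\mu+2}\delta}+\frac{m\ln(2t)}{\rho_{\min}}\ln\frac{\mu+2}\delta\right).$$
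*The same bound is achieved by lot. With probability at least $1-\delta$, Layered-Alts returns a set of this size that contains the replacement set $R$. Here $b(R)=b(D)$, and $R$ contains the twin of each panelist $i$ independently with probability $\rho_i$.*

*Proof.* Run Layered-Alts on the twins, with $p=\rho$ and $\zeta=\delta/4$, and use the target $z=b(D)$. This target has the law of $b(X)$ and is independent of $A$. Hence $(A,R)$ has the law of $(A,X)$, which proves the second claim. Conditioned on the size bound, the failure probability is at most $\zeta/(1-\zeta)\le\delta$. Some realization of $A$ therefore satisfies the first claim. ∎

A general pool may be unable to restore the quotas, so we need a benchmark. Fix any $p\in(0,1]^N$, and let $\mathrm{acc}(D)$ be the probability that a blind draw $\mathrm{Bern}(p)$ restores $D$.

**Theorem 4.2 (Arbitrary pools and adversarial dropouts).** *Let $\kappa\ge0$, and run Layered-Alts with $\zeta=\delta e^{-\kappa}$, so that (2) holds with $\mu=p(N)$ and $\ell=\kappa+\ln((\mu+2)/\delta)$.*

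*(a) With probability at least $1-\delta$, the set $A$ contains a restoring set for every $D\subseteq K$ with $\mathrm{acc}(D)\ge e^{-\kappa}$ simultaneously.*

*(b) For each such $D$, one can draw $R$ with exactly the law of $\mathrm{Bern}(p)$ conditioned on restoring $D$, and with $\Pr[R\subseteq A]\ge1-\delta$.*

*Proof.* Let $g(A)$ be the mass, under the law of $b(X)$, of the profiles attained by no subset of $A$. Theorem 3.1 gives $\mathbb E\,g(A)\le\zeta$. By Markov's inequality, $g(A)<e^{-\kappa}$ with probability at least $1-\delta$. The profiles that restore $D$ have mass at least $e^{-\kappa}$, so one of them is attained. This proves (a).

For (b), draw $z$ from the law of $b(X)$ conditioned on restoring $D$. Conditioning multiplies probabilities by at most $e^\kappa$, so $\mathbb E\,\mathrm{fail}(z)\le e^\kappa\zeta=\delta$. ∎

The natural scale of $\kappa$ is $m\log k$, because there are at most $(k+1)^m$ relevant profiles. With twins and $p=\rho$, for example, $\mathrm{acc}(D)\ge\delta(k+1)^{-m}$ with probability at least $1-\delta$.

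Both extra terms in Theorem 4.1 are necessary, even for deterministic selection. The proof is in Appendix A.

**Theorem 4.3 (Lower bounds).** *Let all dropout probabilities equal $\rho\le1/4$, and let the quotas be tight.*

*(a) Suppose one feature splits the panel into $m$ equal groups. Let $\delta\le1/2$ and $\ell_0=\ln(m/(8\delta))$. If $\ell_0\ge27$ and $\mu\ge2m\ell_0$, then for any pool, $L^{0/1}(A)\le\delta$ implies $|A|\ge\mu+\frac17\sqrt{\mu m\ell_0}$.*

*(b) For every $t\ge64\log_2(e/\rho)$, there is an instance with twins and $t$ binary features in which $L^{0/1}(A)\le1/4$ implies $|A|\ge\mu+\Omega\big(m/(\rho\log(1/\rho))\big)$.*

## 5 Retaining the lottery without twins

We now let the panel itself be random. There is a set $\mathcal V$ of $n\ge2$ volunteers, with weights $\pi_i\in(0,1/8]$ and dropout probabilities $\rho_i$. The panel $K$ is $\mathrm{Bern}(\pi)$ conditioned on having size $k$ and satisfying the quotas. This is the form taken by maximum-entropy sortition. We assume that the conditioning event has probability at least $e^{-\kappa}$. Counting profiles again gives the scale: $\kappa\le m\ln(n+1)+\ln(1/\delta)$ as soon as the constraints admit one profile outside a set of probability $\delta$.

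Let $S=K\setminus D$ be the set of ***survivors***, and let $\mu=\sum_i\pi_i\rho_i$. Fix $\delta\in(0,1/2]$, and put
$$s=\lceil2\log_2(8n/\delta)\rceil,\qquad \ell=\kappa+\ln\big(16(s+1)n/\delta\big).$$
By Bernstein's inequality, $|D|=\mu\pm O(\sqrt{\mu\ell}+\ell)$ with probability at least $1-\delta$.

A ***fair redraw*** is a random set $R$ such that $(S,R)$ has the same law as $(S,D)$. The panel $S\cup R$ then has exactly the law of $K$. It satisfies the quotas, and it preserves every individual and joint selection probability. The redraw is ***usable*** when $R\cap D=\emptyset$. The best probability of being usable describes an organizer who has the entire pool on standby.

**Theorem 5.1 (Law-preserving alternates).** *There are an exceptional set $C\subseteq\mathcal V$ and probabilities $y$, both fixed before $K$ is drawn, with $\sum_{i\in C}\pi_i\rho_i=O(m\ell\log^3(n/\delta))$ and the following properties. Given $K$, draw $A\sim\mathrm{Bern}(y)$ on $\mathcal V\setminus(K\cup C)$, independently of $D$. With probability at least $1-\delta$,*
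$$|A|\le\mu+O\big(\sqrt{\mu m\ell\log n}+m\ell\log^3(n/\delta)\big).\tag{4}$$

*(a) There is a fair redraw with $b(R)=b(D)$, $R\cap C=D\cap C$, and $\Pr[R\setminus C\subseteq A]\ge1-\delta$.*

*(b) If some fair redraw is usable with probability $\alpha$, then there is a fair redraw with $\Pr[R\subseteq A\cup(C\setminus K)]\ge\alpha-\delta$.*

Part (a) replaces the dropouts outside $C$ exactly. Some exceptional set is unavoidable: a volunteer who alone holds a feature-value has no exact replacement, and there can be $m-1$ such volunteers. Part (b) matches the whole pool at the price of $\tilde O(m\ell)/\min_i\pi_i\rho_i$ further alternates.

Write $\Pr_0$ for the law without the conditioning. Under $\Pr_0$ and given $S$, the set $D$ is $\mathrm{Bern}(p)$ on $\mathcal V\setminus S$, where
$$p_i=\frac{\pi_i\rho_i}{1-\pi_i+\pi_i\rho_i}\le\frac18,\qquad \pi_i\rho_i\le p_i\le\tfrac87\pi_i\rho_i.$$
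The new difficulty is that $R$ must avoid $D$. We handle it with a version of Theorem 3.1 in which no probability exceeds $1/2$.

**Lemma 5.2 (Coupling at half capacity).** *There are a set $C$ as above and numbers $x_i\in[p_i,1/2]$ for $i\notin C$, with $\sum_{i\notin C}(x_i-p_i)$ bounded by the $O(\cdot)$ term in (4), such that the following holds. Let $Z=(S,D\cap C,b(D))$. There is a random set $W$ whose law given $Z$ is $\mathrm{Bern}(x)$ on $\mathcal V\setminus(S\cup C)$, with $\Pr[D\setminus C\not\subseteq W]\le\delta/4$.*

The proof, in Appendix B, replaces the first layers of Layered-Alts by a small reserve whose members mask one another.

*Proof of Theorem 5.1.* Let $R^*$ be any fair redraw, and put $Z'=(S,R^*\cap C,b(R^*))$. Then $Z'$ has the law of $Z$. Set $y_i=x_i/(1-x_i)$, and construct a joint law in four steps.

1. Draw $(Z,Z')$ from their joint law.
2. Place each $i\notin S\cup C$ independently in $W$ with probability $x_i$, in $W'$ with probability $x_i$, and otherwise in neither.
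3. Draw $D$ from its conditional law given $(Z,W)$ in Lemma 5.2. Independently, draw $R$ from the same conditional law evaluated at $(Z',W')$. Put $K=S\cup D$.
4. Draw $W''\sim\mathrm{Bern}(y)$ on $W$, and let $A=(W'\cup W'')\setminus K$.

Both $(S,D)$ and $(S,R)$ have the required law. Given $(Z,Z',W,D)$, the set $W'$ is $\mathrm{Bern}(y)$ outside $S\cup C\cup W$. Hence, given $(K,D)$, the set $A$ is $\mathrm{Bern}(y)$ outside $K\cup C$. The organizer can therefore draw $A$ before seeing $D$, and afterwards draw $R$ from its law given $(K,D,A)$.

Except with probability $\delta/2$, we have $D\setminus C\subseteq W$ and $R\setminus C\subseteq W'$. In that event $W'$ avoids $K$, so $R\setminus C\subseteq A$.

Taking $R^*=D$ gives (a). For (b), take $R^*$ to be the given redraw. The subsets of $C$ recorded in $Z$ and $Z'$ are disjoint with probability at least $\alpha$, and then $R\cap C\subseteq C\setminus K$.

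Finally, under $\Pr_0$ the size $|A|$ is a sum of independent indicators. Since $(1-\pi_i)p_i/(1-p_i)=\pi_i\rho_i$, their means satisfy $(1-\pi_i)y_i\le\pi_i\rho_i+3(x_i-p_i)$. By (1), the bound (4) fails with probability at most $e^{-\ell}$ under $\Pr_0$. After conditioning, it fails with probability at most $e^{\kappa-\ell}\le\delta$. ∎

Call a distribution on feature vectors ***$\beta$-diverse*** if every value of every feature has conditional probability at least $\beta$ given all other features. The features may otherwise be arbitrarily correlated.

**Theorem 5.3 (Diverse populations).** *Fix $\kappa$, and draw the volunteers independently from a $\beta$-diverse distribution. Let $\pi_i$ and $\rho_i$ be fixed functions of $w_i$, with $\omega\le\pi_i\rho_i\le O(\omega)$. Suppose that $n\omega\ge c\,(t/\beta)^2m\ell\log^3(n/\delta)$ for a sufficiently large absolute constant $c$. With probability at least $1-\delta$ over the volunteers, Theorem 5.1 holds with $C=\emptyset$ for all quotas whose conditioning event has probability at least $e^{-\kappa}$. The last term of (4) is multiplied by $(t/\beta)^2$.*

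The proof is in Appendix B.3. Once $\mu$ is large compared with a polynomial in $m$, $1/\beta$, $\kappa$ and $\log(n/\delta)$, we need only $(1+o(1))\mu$ alternates. They restore every quota with probability $1-\delta$, and the final panel is within total variation $\delta$ of the original lottery. This holds even if no two volunteers have the same feature vector.

## 6 Discussion

**Computation.** The proof of Theorem 3.1 needs $d(B,i)$ only to additive error $1/12$: add $i$ whenever the estimate exceeds $5/12$. If $q$ is the mass function of $Y_B$, then $1-d(B,i)=\mathbb E\min\{1,q(Y_B-w_i)/q(Y_B)\}$. Approximate counting [Stockmeyer 1983] therefore implements Layered-Alts in randomized polynomial time with an NP oracle. Finding a restoring set takes one integer program. Without an oracle, dynamic programming over profiles runs Layered-Alts and its replacement lottery in time $|N|^{O(m)}$. Our bounds also give a budget at which the optimizer of Assos et al. must achieve small binary loss.

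**Future work.** The results are asymptotic, and our constants are too large to set budgets for panels of a hundred people. In Section 5, the typical value $\kappa=\tilde O(m)$ gives a leading margin of $\tilde O(m\sqrt\mu)$. We do not know whether $\tilde O(\sqrt{\mu m})$ is achievable there. It is also open whether the alternates of Theorem 4.1 can be selected in polynomial time without an oracle.

## A Supplemental Materials from Section 4

*Proof of Theorem 4.3(a).* The number of dropouts in each group is an independent binomial variable $Y$ with mean $\bar\mu=\mu/m$. We use the reverse Chernoff bound of Klein and Young [2015]: if $\rho,\varepsilon\le1/2$ and $\varepsilon^2\bar\mu\ge3$, then $\Pr[Y\ge(1+\varepsilon)\bar\mu]\ge e^{-9\varepsilon^2\bar\mu}$. For $\varepsilon=\sqrt{\ell_0/(9\bar\mu)}$, this lower bound is $8\delta/m$.

Let $A$ have $a_v$ members in group $v$, and put $f_v=\Pr[Y>a_v]$. Loss at most $\delta$ forces $\prod_v(1-f_v)\ge1-\delta$, so $\sum_vf_v\le2\delta$. At least half of the groups have $f_v\le4\delta/m$, and hence $a_v\ge(1+\varepsilon)\bar\mu$. Every group has $f_v\le1/2$, so $a_v\ge\lfloor\bar\mu\rfloor$ by the standard bound on binomial medians. Therefore
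$$|A|\ge\mu+\tfrac16\sqrt{\mu m\ell_0}-\tfrac m2\ge\mu+\tfrac17\sqrt{\mu m\ell_0}.\qquad∎$$

*Proof of Theorem 4.3(b).* Let $k=\lfloor t/(8\rho\log_2(e/\rho))\rfloor$. Give the panelists independent uniform binary features, and let the pool consist of their twins. Two fixed distinct subsets of $K$ have equal profiles with probability at most $2^{-t}$. At most $(e/(4\rho))^{4\rho k}\le2^{t/2}$ subsets have size at most $4\rho k$, and $\Pr[|D|>4\rho k]\le1/4$.

So for some choice of features, with probability at least $1/2$, only the twins of $D$ restore $D$. Loss at most $1/4$ then forces $(1-\rho)^{k-|A|}\ge1/4$. Thus $|A|-\mu\ge3k/4-2/\rho\ge k/3$. Since $m=2t$, the claim follows. ∎

## B Supplemental Materials from Section 5

### B.1 A coupling form of the spread lemma

**Lemma B.1.** *Let $q_i\in(0,1/4]$, and suppose a random set $X$ satisfies $\Pr[T\subseteq X]\le q^T$ for all $T$. Then $X$ can be coupled with a union $W$ of $s$ independent copies of $\mathrm{Bern}(4q)$ so that $\mathbb E|X\setminus W|\le2^{-s}\,\mathbb E|X|$.*

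*Proof.* Let $\nu$ be the law of $X$, and draw $W_1\sim\mathrm{Bern}(4q)$ independently. The density of $X\cup W_1$ with respect to $\mathrm{Bern}(4q)$ is $\Psi(E)=\sum_{T\subseteq E}\nu(T)/(4q)^T$.

Given $X\cup W_1=E$, draw $X'$ from the posterior law of $X$. This posterior gives each $T\subseteq E$ probability $\nu(T)/((4q)^T\Psi(E))$, and $X'$ has law $\nu$. Then
$$\mathbb E\Big[4^{|X\cap X'|}2^{-|X|}\Psi(X\cup W_1)\Big]=\sum_{T,T'}\frac{\nu(T)\nu(T')}{2^{|T|}\,q^{T\cap T'}}\le\sum_T\frac{\nu(T)}{2^{|T|}}\sum_{I\subseteq T}\frac{\Pr[I\subseteq X]}{q^I}\le1.$$
The quantity $\mathbb E\ln\Psi(X\cup W_1)$ is a KL divergence, so it is nonnegative. Jensen's inequality now gives $\mathbb E|X\cap X'|\le\frac12\mathbb E|X|$.

The remainder $X'\setminus W_1$ lies in $X\cap X'$. Since $X$ is independent of $W_1$, the remainder satisfies the hypothesis of the lemma conditionally on $W_1$. Apply induction on $s$ to it, separately for each value of $W_1$. This couples $X'$ with $W$ as required. ∎

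### B.2 Proof of Lemma 5.2

Put
$$J=\lceil1152\ell\rceil,\qquad L=sJ,\qquad\theta=\frac1{8s},\qquad\lambda=\frac{\theta}{11L},\qquad H_*=m\ln(n+1).$$
Every random profile has entropy at most $H_*$, and $H_*/\lambda=O(m\ell\log^3(n/\delta))$. Steps 1–3 take place under $\Pr_0$.

**Step 1: Blocks.** For a set $U\subseteq\mathcal V$, generate $D\cap U$ given $S$ as follows. Each $i\in U\setminus S$ independently receives label $0$ with probability $1/2$, and otherwise a uniform label in $[L]$. It joins $D$ with probability $(2-\theta)p_i$ if its label is $0$, and with probability $\theta p_i$ otherwise. These probabilities average to $p_i$, so the law of $D$ is unchanged.

The *block* $G_r$ is the set with label $r\in[L]$. It contains each $i\in U$ independently, with probability between $7/(16L)$ and $1/(2L)$. Masking by a block is defined using the probabilities $\theta p$. Say that $U$ *covers* $i\notin U$ if $G_1$ masks $i$ with probability at least $1/2$. Covering is preserved when $U$ grows.

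Let $\Phi(U)=H(b(D\cap G_1)\mid G_1)\in[0,H_*]$. Lemma 3.2 gives
$$\Phi(U\cup\{i\})-\Phi(U)\ge\frac7{16L}\cdot2\theta p_i\cdot\frac78\;\mathbb E\,d(G_1,i)^2\ge8\lambda p_i\,\mathbb E\,d(G_1,i)^2.\tag{5}$$
In particular, $\Phi$ is monotone, and adding an uncovered $i$ raises it by at least $\lambda p_i$.

**Step 2: A reserve that covers itself.** Call $U$ *self-covering* if every $i\in U$ is covered by $U\setminus\{i\}$. Among self-covering sets with $\Phi(U)\ge\lambda p(U)/2$, choose one that is maximal under inclusion. The empty set qualifies, so such a set exists. Let $C$ consist of the people outside $U$ whom $U$ does not cover.

Call a nonempty $T\subseteq C$ *closed* if $U\cup T$ is self-covering. If $T\subseteq C$ has no closed subset, then
$$\Phi(U\cup T)-\Phi(U)\ge\lambda p(T).\tag{6}$$
Indeed, for nonempty $T$, some member of $U\cup T$ is not covered by the others. That member lies in $T$, because $U$ is self-covering. Remove it, apply (5), and continue by induction.

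Suppose a closed set exists. Take a minimal one, $T$, and any $i\in T$. Applying (6) to $T\setminus\{i\}$ and (5) to $i$ gives
$$\Phi(U\cup T)-\Phi(U)\ge\lambda\max\{p(T\setminus\{i\}),\,p_i\}\ge\lambda p(T)/2.$$
This contradicts the maximality of $U$. So (6) applies to $C$, and we obtain $p(C)\le H_*/\lambda$. The choice of $U$ gives $p(U)\le2H_*/\lambda$. Every $i\notin C$ is covered by $U\setminus\{i\}$.

**Step 3: Layers and probabilities.** Partition $\mathcal V\setminus(U\cup C)$ greedily into layers. This time, add an unassigned $i$ to the current layer $B$ whenever $B\setminus S$ masks $i$ with probability less than $1/2$. By Lemma 3.2, each addition raises $H(b(D\cap B)\mid S)$ by at least $\frac78\cdot2p_i\cdot\frac78\cdot\frac18\ge p_i/6$. Hence $p(B_j)\le6H_*$ for every layer.

For $j\ge0$, let $\varepsilon_j=\sqrt{1152\ell/(j+L)}\le1$, and set
$$x_i=(1+\varepsilon_j)p_i\quad(i\in B_{j+1}),\qquad\quad x_i=\max\{4p_i,\,1/(2n)\}\quad(i\in U).$$
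Then $p_i\le x_i\le1/2$. By (3), $\sum_i(x_i-p_i)=O(\sqrt{\mu H_*\ell}+p(U)+1)$, as required.

We also need to know that many sets mask $i$ at once. The indicators $\mathbb I(i'\in G_r)$ and $\mathbb I(i'\in B_r\setminus S)$ are negatively associated: they are independent across people, and each person's indicators sum to at most one. Masking events are increasing functions of disjoint groups of these indicators. Hoeffding's bound therefore applies to them [Dubhashi and Ranjan 1998], and gives the following.

> $(*)$ Take any $j'\ge J$ of the sets $G_r\setminus\{i\}$ and $B_r\setminus S$, each of which masks $i$ with probability at least $1/2$. At least $j'/4$ of them mask $i$, except with probability $e^{-j'/8}\le e^{-\ell}$.

**Step 4: Coupling outside the blocks.** The actual law has density at most $e^\kappa$ with respect to $\Pr_0$, and this density is a function of $Z$. Conditional probabilities given $Z$ and further information therefore agree under the two laws. Expectations of nonnegative variables grow by a factor of at most $e^\kappa$.

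Let $G=\bigcup_rG_r$, and let $Z^+$ consist of $Z$ and the labels. Given $Z^+$, reveal $D\setminus(C\cup G)$ one person at a time. Go through the layers in reverse order, and then through the people with label $0$. Let $P_i$ be the successive conditional probabilities.

- For $i\in B_{j+1}$, the $j$ earlier layers and all $L$ blocks are unrevealed. Apply $(*)$ to them. Then apply Lemma 3.3 with $\varepsilon=\varepsilon_j$, conditionally on $S$ and the labels.
- For $i$ with label $0$, do the same with the $L$ blocks and $\varepsilon=1$. Here the prior probability is at most $2p_i\le x_i/2$.

In both cases $\mathbb E_0(P_i-x_i)_+\le2e^{-\ell}$. Lemma 3.4 gives a set $W_{\rm out}$ whose law given $Z^+$ is $\mathrm{Bern}(x)$ outside $S\cup C\cup G$. Under the actual law, it contains $D\setminus(C\cup G)$ except with probability $2ne^{\kappa-\ell}$.

**Step 5: Coupling inside the blocks.** Let $Z^{++}=(Z^+,D\setminus G)$. Divide the blocks into $s$ groups of $J$, with unions $\Gamma_1,\dots,\Gamma_s$. For each $g$ separately, reveal $D\cap(G\setminus\Gamma_g)$ given $Z^{++}$, leaving the blocks of $\Gamma_g$ unrevealed.

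By $(*)$, Lemma 3.3 with $\varepsilon=1$, and Lemma 3.4, there is a set $W_g$ whose law given $Z^{++}$ is $\mathrm{Bern}(2\theta p)$ on $G\setminus\Gamma_g$. It contains $D\cap(G\setminus\Gamma_g)$ except with probability $2ne^{\kappa-\ell}$. Draw the sets $W_g$ independently given $(Z^{++},D)$.

Let $X=D\cap G$ if all $s$ containments hold, and let $X=\emptyset$ otherwise. Each member of $G$ lies in exactly one $\Gamma_g$. Bounding a minimum by a geometric mean, we get for every $T\subseteq G$
$$\Pr[T\subseteq X\mid Z^{++}]\le\min_g\,(2\theta p)^{T\setminus\Gamma_g}\le q^T,\qquad\text{where } q_i=(2\theta p_i)^{1-1/s}.$$
Considering separately whether $2\theta p_i\ge2^{-s}$ shows that $q_i\le4\theta p_i+2^{1-s}$. Hence
$$4sq_i\le2p_i+8s\,2^{-s}\le2p_i+1/(4n)\le x_i.$$

Apply Lemma B.1 conditionally on $Z^{++}$, and enlarge its output by independent sampling. This gives a set $W_{\rm in}$ whose law given $Z^{++}$ is $\mathrm{Bern}(x)$ on $G$. It contains $X$ except with probability $n2^{-s}$.

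Take $W_{\rm in}$ and $W_{\rm out}$ to be conditionally independent given $Z^{++}$. Their union $W$ is then $\mathrm{Bern}(x)$ on $\mathcal V\setminus(S\cup C)$ given $Z^+$, and hence also given $Z$. The total failure probability is at most
$$2(s+1)ne^{\kappa-\ell}+n2^{-s}\le\delta/4.\qquad∎$$

### B.3 Proof of Theorem 5.3

Steps 3–5 use only that every $i\notin C$ is covered by $U\setminus\{i\}$, together with a bound on $p(U)$. We replace Step 2. Let $n_0=\lceil72t^2H_*/(\beta^2\lambda\omega)\rceil$, and let $U$ be the first $n_0+1$ volunteers. The hypothesis ensures that $n\ge n_0+1$, and we have $p(U)=O((t/\beta)^2H_*/\lambda)$. It remains to show that everyone is covered with probability at least $1-\delta$.

Form a block $G_1$ from $n_0$ random volunteers, and let $Y=b(D\cap G_1)$. Define $\|z\|=\mathbb E\,d_{TV}(Y,Y+z)$, where the distance is computed given the volunteers and $G_1$, and the expectation is over both. This function is symmetric and subadditive.

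Add the volunteers one at a time, take expectations in (5), and sum. The expected distance for a fresh volunteer never increases as volunteers are added. By Jensen's inequality, a fresh feature vector $w$ satisfies $8\lambda\omega n_0(\mathbb E\|w\|)^2\le H_*$. Thus $\mathbb E\|w\|\le\eta:=\beta/(24t)$.

Resetting feature $f$ of $w$ to a value $v$ gives a law with density at most $1/\beta$ relative to the law of $w$. Doing this for two values $v,v'$ shows that the corresponding coordinate vectors satisfy $\|e_{f,v}-e_{f,v'}\|\le2\eta/\beta$. Some feature vector $w^0$ has $\|w^0\|\le\eta$, and every other one differs from it in at most $t$ features. So *every* feature vector $w'$ has
$$\|w'\|\le3t\eta/\beta=1/8.$$
By Markov's inequality, $G_1$ fails to mask $w'$ with probability at most $1/4$.

Let $\varphi$ be this failure probability conditioned on the volunteers. Generate $G_1$ by first choosing a set $I$ that contains each index with probability $1/(2L)$, and then deleting the survivors. Then $\varphi=\sum_I\Pr[I]\,\varphi_I$, where $\varphi_I\in[0,1]$ depends only on the volunteers in $I$.

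Finner's inequality [1992] concerns nonnegative functions $g_I$ of independent variables, and weights $c_I\ge0$. If the weights of the functions that depend on any one variable sum to at most $1$, then $\mathbb E\prod_Ig_I^{c_I}\le\prod_I(\mathbb Eg_I)^{c_I}$.

Take $c_I=2L\Pr[I]$ and $g_I=\exp(\varphi_I-\mathbb E\varphi_I)$. Hoeffding's lemma gives $\mathbb Eg_I\le e^{1/8}$, so $\mathbb E\,e^{2L(\varphi-\mathbb E\varphi)}\le e^{L/4}$. Since $\mathbb E\varphi\le1/4$, we get $\Pr[\varphi>1/2]\le e^{-L/4}$.

For each volunteer $i$, condition on $w_i$ and apply this bound to $n_0$ members of $U\setminus\{i\}$. By a union bound, everyone is covered except with probability $ne^{-L/4}\le\delta$. ∎
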